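# Globally Optimal A/B/n Testing: Exact Multi-Policy Comparison via Poisson-Coupled Feedback Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact comparison of $J$ adaptive contextual-bandit policies gives each policy a horizon-$T$ trajectory with its standalone law. Tree-Coupled A/B Testing (Wen, 2026) does this while sharing rewards, and its cost is optimal for the current round among designs that share along tree edges. We determine the optimal cost over the whole horizon and among all exact designs. Suppose that the time-averaged decision rule of each policy converges in probability, possibly to a random limit. Then the least expected number of reward queries is $\kappa T+o(T)$, where $\kappa$ is the value of an explicit multi-marginal transport problem between the limit laws. A single design attains this value without knowing the context law or the reward kernel. Its saving over every tree design can approach a factor of $J$. The convergence hypothesis cannot be dropped: without it, every design can be forced to lose a factor close to $J$. For arbitrary policies we prove finite-horizon bounds on cost and on the variance of pairwise contrasts. For nonadaptive policies with $K$ actions, the cost exceeds the optimum $\mathrm{OPT}$ by at most $\sqrt{2\,\mathrm{OPT}\,K\log J}+K\log J$.

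## 1 Introduction

A platform that wants to compare $J$ learning policies over $T$ rounds can run them separately and pay for $JT$ outcomes. Much of this expense is avoidable, because one outcome can serve several policies. The difficulty is that a policy learns from what it is shown. Careless reuse changes its behavior and therefore the quantity being measured.

Wen (2026) gave an exact solution for contextual policies, called Tree-Coupled A/B Testing (`TCAB`). In each round it maximally couples the context–action laws of policies that are adjacent in a spanning tree. Its main cost theorem states that
$$
\mathbb E[N(T)]=T+\sum_{t=1}^T\mathbb E\sum_{e\in E_t}\delta_{e,t},\tag{1}
$$
where $N(T)$ counts reward queries and $\delta_{e,t}$ is the total-variation distance across edge $e$ of the round-$t$ tree. The theorem also shows that no conditionally exact, edge-local design on that tree is cheaper in that round. Wen makes no claim about arbitrary couplings or about the full horizon.

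We remove both restrictions. This requires three ingredients.

The first is a lower bound that assumes nothing about how a design works. In principle a design could estimate the reward law and simulate some of its output. We show that exactness forbids any saving of this kind. Almost surely, every region of context–action space receives at least as many real queries as any one trajectory has entries there.

The second is reuse across rounds. With continuous contexts, a policy never meets a stored context again by chance, so it must be offered old records at exactly the right rate. We let all policies read one Poisson process, using the soft local times of Popov and Teixeira (2015). The cost then depends on the upper envelope of the policies' cumulative decision rules. We call this design Poisson-Coupled A/B Testing (`PCAB`).

The third is coordination of long-run behavior. Early randomness can decide which rule a policy eventually follows, and maximal agreement now can cause permanent disagreement later. The variant `PCAB.MATCH` runs short pilots, matches them by optimal transport, and continues one randomly chosen matched tuple.

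**Contributions.**

1. We prove a pathwise lower bound for all exact designs (Theorem 5.2).
2. We show that `PCAB` is exact for arbitrary policies, and we bound its finite-horizon cost (Theorems 5.1 and 5.3). Like `TCAB`, it needs only a context sampler and policy probabilities.
3. Our main result, Theorem 5.4, identifies the optimal cost to first order for policies with convergent time averages and shows that `PCAB.MATCH` attains it. This class includes fixed policies, policies that eventually commit, and no-regret policies with a unique oracle action.
4. We show that no design has this property for all policies (Theorem 5.5).
5. We bound the excess cost under low regret and the variance of contrasts, with no dependence on tree degrees or tree paths (Theorems 5.6 and 5.7).

## 2 Related literature

**Exact comparison of learning algorithms.** The closest work is Wen (2026). We adopt its model and its questions, and our regret and variance arguments use its margin split and reward decomposition. Meng, Chen and Gao (2026) introduced Artificial Replay for two context-free policies. Their design reuses rewards across rounds through one stack per arm, and its cost is the sum over arms of the larger pull count. Without contexts, our Poisson process also acts as a family of reward stacks. Wang et al. (2020) reuse stored samples in a similar way in tabular reinforcement learning, and Li et al. (2011) replay a uniformly randomized log.

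**Poisson couplings and coordinated sampling.** The representation in Section 4.1, and the fact that it gives a single process the correct law, are due to Popov and Teixeira (2015, Section 4). One-step Poisson couplings of many laws appear in Angel and Spinka (2019) and Li and Anantharam (2019). For fixed policies, `PCAB` is a continuous analogue of coordinated sampling with shared ranks, where the size of a union of samples is governed by maximal inclusion probabilities (Cohen, 2015). A recent preprint on label-efficient model evaluation (arXiv:2612.20624) also minimizes unions of fixed-size samples. What we add is the query-by-query implementation for adaptive policies, its cost analysis, and the matching lower bounds.

**Multi-marginal transport.** Makur and Singh (2024) and Phan et al. (2026) minimize the expected number of distinct values among single draws from several laws. The integral of the maximal density, called the max-Doeblin coefficient, is a lower bound that single draws need not attain. Corollary 5.1 shows that it is the exact rate when rewards can be reused across rounds. Our pilot step borrows from minibatch optimal transport, which preserves marginals and is consistent for large batches (Fatras et al., 2021; Pooladian et al., 2023; Boïté et al., 2026).

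**Multiple-policy evaluation and exact simulation.** Dann et al. (2023), Chen et al. (2024) and Dragazis et al. (2026) exploit overlap to estimate the values of several fixed policies to a given accuracy. Our target is the complete trajectory law of a learning policy. The proof of Theorem 5.2 is an order-of-vanishing argument of the kind used for Bernoulli factories (Keane and O'Brien, 1994).

## 3 Problem formulation

### 3.1 Stochastic contextual environment

Contexts lie in a standard Borel space $\mathcal X$ and have law $P_X$. The action set is $\mathcal A=\{0,\dots,K-1\}$ with $K\ge2$. Rewards lie in a Borel set $\mathcal Y\subseteq\mathbb R$ with at least two points. Put $\mathcal Z=\mathcal X\times\mathcal A$ and $\rho=P_X\otimes\text{counting}$, so that $\rho(\mathcal Z)=K$. We write $\|\cdot\|$ for the norm of $L^1(\rho)$.

**Assumption 3.1 (Stationary outcomes).** Context draws are i.i.d. Given the past, a reward query at $z=(x,a)$ returns a draw from a fixed kernel $Q(\cdot\mid z)$.

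### 3.2 Candidate policies and estimands

There are $J\ge2$ policies, indexed by $j=0,\dots,J-1$, and we set $\ell=\log J$. In a standalone run, policy $j$ sees $X^j_t\sim P_X$, plays $A^j_t\sim\pi_{j,t}(\cdot\mid H^j_{t-1},X^j_t)$, and receives $R^j_t\sim Q(\cdot\mid Z^j_t)$. Here $Z^j_t=(X^j_t,A^j_t)$ and $H^j_t=(Z^j_s,R^j_s)_{s\le t}$. The estimands are the means of $S_j=\sum_{t\le T}R^j_t$ and their differences.

Define the current rule, the occupation density and its mean by
$$
p_{j,t}(x,a)=\pi_{j,t}(a\mid H^j_{t-1},x),\qquad \Lambda_{j,t}=\sum_{s\le t}p_{j,s},\qquad m_j=\mathbb E\,\Lambda_{j,T}.
$$
We abbreviate $\Lambda_j=\Lambda_{j,T}$. For a tuple $f=(f_j)_j$ in $L^1(\rho)$, let
$$
\Phi(f)=\int\max_j f_j\,d\rho,\qquad\text{so that}\qquad|\Phi(f)-\Phi(g)|\le\sum_j\|f_j-g_j\|.\tag{2}
$$
Let $\mathcal D\subset L^1(\rho)$ be the set of decision rules, meaning $f\ge0$ with $\sum_af(x,a)=1$ almost everywhere. It is a bounded Polish space.

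**Definition 3.1 (Settling).** Policy $j$ *settles* under $Q$ if, in an infinite standalone run, $\Lambda_{j,t}/t$ converges in probability to a random element $\lambda_j$ of $\mathcal D$. We write $\alpha_j$ for the law of $\lambda_j$.

A policy settles whenever $p_{j,t}$ converges in probability in $\mathcal D$. In particular, it settles if it is fixed or if it stops changing its rule at a finite random time. No-regret policies are treated in Theorem 5.6.

### 3.3 Operational access

**Assumption 3.2 (Screening access).** The experiment can draw an unlabeled context and evaluate policy probabilities on it at any recorded history. It then either queries a reward at once or releases the context. It may also evaluate policies on previously queried pairs.

This is the access used by Wen, except that the kernels are also evaluated at earlier histories and earlier queried pairs. Our designs need nothing more. Our lower bounds cover a larger class.

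**Definition 3.2 (Exact design).** A *design* starts from a random element $\omega$ whose law does not depend on $Q$. It chooses query locations in $\mathcal Z$ measurably from $\omega$ and the rewards seen so far. After an almost surely finite number $N(T)$ of queries, it stops and outputs $J$ trajectories of length $T$. It is *exact* if, for every kernel $Q$ from $\mathcal Z$ to $\mathcal Y$, each output has its standalone law. Let
$$
\mathrm{OPT}_T(Q)=\inf\{\mathbb E_Q[N(T)]:\text{exact designs}\}.
$$

The infimum is taken separately at each $Q$. A competitor may therefore be tuned to the true $P_X$ and $Q$, provided that it stays exact under other reward kernels. It may also reorder rounds and output rewards that it never observed.

## 4 Poisson-Coupled A/B Testing

### 4.1 A common Poisson process

Let $\eta$ be a Poisson process on $\mathcal Z\times\mathcal Y\times(0,\infty)$ with intensity
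$$
\nu(dz,dr,du)=\rho(dz)\,Q(dr\mid z)\,du .
$$
A point $(z,r,u)$ is a potential record $(z,r)$ at height $u$. Policy $j$ keeps a level function on $\mathcal Z$, starting from $G_{j,0}=0$. In round $t$ it raises the level in the direction $p_{j,t}$ until it meets a new point:
$$
\xi_{j,t}=\min\Big\{\frac{u-G_{j,t-1}(z)}{p_{j,t}(z)}:(z,r,u)\in\eta,\ u>G_{j,t-1}(z),\ p_{j,t}(z)>0\Big\},\qquad G_{j,t}=G_{j,t-1}+\xi_{j,t}p_{j,t}.\tag{3}
$$
The minimizing point supplies $(Z^j_t,R^j_t)$. The cost $N(T)$ is the number of points selected by at least one policy, so $T\le N(T)\le JT$. Write $G_j=G_{j,T}$.

Each trajectory is a function of $\eta$ alone. It does not depend on the other policies or on the order in which they are advanced.

### 4.2 Rejection implementation

The process $\eta$ involves the unknown $Q$, but it can be revealed as needed.

**Algorithm 1 (`PCAB`).** Start with an empty store of points. For $t=1,\dots,T$ and $j=0,\dots,J-1$, let $G=G_{j,t-1}$, let $p=p_{j,t}$, and let $\bar G$ be the maximum of all current levels.

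1. Let $\sigma$ be the minimum in (3) over stored points, with $\min\emptyset=\infty$. Set $s=0$.
2. Add an independent $\mathrm{Exp}(1)$ variable to $s$. If $s\ge\sigma$, select the minimizing stored point, set $\xi_{j,t}=\sigma$, and go to step 4.
3. Draw $x\sim P_X$ and $a\sim p(x,\cdot)$. Put $z=(x,a)$ and $u=G(z)+sp(z)$. If $u\le\bar G(z)$, release $x$ and return to step 2. Otherwise query a reward $r$ at $z$, store and select $(z,r,u)$, and set $\xi_{j,t}=s$.
4. Append the selected record to the history of policy $j$, and set $G_{j,t}=G+\xi_{j,t}p$.

**Proposition 4.1 (Implementation and proposal overhead).** The trajectories, levels and cost produced by Algorithm 1 have the same joint law as those defined by (3). The expected number of contexts drawn is $JT$.

The number of screened contexts matches the worst-case bound for `TCAB`. Computation is heavier: a direct implementation makes $O(J^2T^2)$ policy evaluations in expectation, because a level is a sum over past rules.

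### 4.3 Matched starts

**Algorithm 2 (`PCAB.MATCH`).** Let $n=\lfloor T^{1/3}\rfloor$.

1. For each $j$, run $n$ independent standalone pilots of length $n$. Let $f_j^k$ be the value of $\Lambda_{j,n}/n$ in pilot $k$.
2. Draw fresh unlabeled contexts $x_1,\dots,x_n$. For $\mathbf k=(k_j)_j\in[n]^J$, put
$$
\hat c(\mathbf k)=\frac1n\sum_{i=1}^n\sum_a\max_jf_j^{k_j}(x_i,a).
$$
3. Among probability distributions on $[n]^J$ with uniform marginals, let $\hat\gamma$ minimize the mean of $\hat c$. Take the first optimal vertex in a fixed ordering.
4. Draw $\mathbf k\sim\hat\gamma$ and give policy $j$ the history of its pilot $k_j$. Complete the other $T-n$ rounds with Algorithm 1, starting from zero levels and an empty store.

All $Jn^2\le JT^{2/3}$ pilot queries count toward $N(T)$. Step 3 is a linear program with $n^J$ variables, and we make no claim of computational efficiency for it.

## 5 Exactness and reward-query efficiency

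### 5.1 Exact trajectory marginals

**Theorem 5.1 (Exactness).** For all $T$ and all measurable history-dependent policies, `PCAB` and `PCAB.MATCH` are exact designs. In particular, if rewards are integrable, $S_j$ and $S_j-S_i$ are unbiased.

### 5.2 Query cost and global optimality

For measurable $B\subseteq\mathcal Z$, let $N[B]$ count the queries made in $B$, and let $n_j[B]=\#\{t\le T:Z^j_t\in B\}$.

**Theorem 5.2 (Pathwise lower bound).** For every exact design, every $Q$ and every measurable $B$,
$$
N[B]\ge\max_jn_j[B]\quad\text{almost surely}.
$$
Consequently $\mathrm{OPT}_T(Q)\ge\Phi(m)$.

**Theorem 5.3 (Finite-horizon cost).** For arbitrary policies, let $U=\mathbb E\,\Phi(\Lambda)$ under `PCAB`. Then
$$
\mathbb E[N(T)]=\mathbb E\,\Phi(G)\le U+\sqrt{2UK\ell}+K\ell.\tag{4}
$$
Moreover, $U$ is at most each of
$$
\min\{J,K\}\,T,\qquad \Phi(m)+\frac12\sum_j\mathbb E\|\Lambda_j-m_j\|,\qquad T+\sum_{t=1}^T\mathbb E\min_{\mathcal T}\sum_{\{i,j\}\in\mathcal T}\delta_{ij,t},\tag{5}
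$$
where $\mathcal T$ ranges over spanning trees and $\delta_{ij,t}=\frac12\|p_{i,t}-p_{j,t}\|$.

The last expression is (1) for the best tree in every round, evaluated on the histories of `PCAB`. The middle expression exceeds the lower bound of Theorem 5.2 only by standalone fluctuations.

**Corollary 5.1 (Nonadaptive policies).** If the rules $p_{j,t}$ do not depend on the history, then `PCAB` satisfies
$$
\Phi(m)\le\mathrm{OPT}_T(Q)\le\mathbb E[N(T)]\le\Phi(m)+\sqrt{2\Phi(m)K\ell}+K\ell.
$$
If they also do not depend on $t$, put $\kappa=\Phi(p)$. Then, for every $K$,
$$
\kappa T\le\mathrm{OPT}_T(Q)\le\mathbb E[N(T)]\le\kappa T+\kappa\min\Big\{\sqrt{2T\ell}+\ell,\ \sqrt{2(\kappa-1)T\ell}+2\kappa\ell\Big\}.
$$

For adaptive policies the occupation densities can stay random at scale $T$. Their joint law then becomes part of the design problem. For laws $\alpha=(\alpha_j)_j$ on $\mathcal D$, define
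$$
\kappa(\alpha)=\inf\Big\{\mathbb E\int\max_jf_j\,d\rho\ :\ (f_j)_j\text{ is a coupling of }(\alpha_j)_j\Big\}.
$$

**Theorem 5.4 (Global full-horizon optimality).** Fix $J$, $K$, $P_X$, $Q$ and the policies. Suppose that every policy settles under $Q$. Then
$$
\lim_{T\to\infty}\frac{\mathrm{OPT}_T(Q)}T=\kappa(\alpha),
$$
and `PCAB.MATCH` satisfies $\mathbb E[N(T)]=(1+o(1))\,\mathrm{OPT}_T(Q)$. If every limit $\lambda_j$ is deterministic, then $\kappa(\alpha)=\Phi(\lambda)$ and `PCAB` has the same guarantee.

Since `TCAB` is exact, no sequence of trees does better to first order. Section 6 shows that every such sequence can be worse by a factor tending to $J$.

The comparison is asymptotic, and we give no rate in Theorem 5.4. At a finite horizon `TCAB` can be preferable. For two fixed policies, (1) and Theorem 5.2 show that it is exactly optimal among all exact designs.

The next result shows that some hypothesis on the policies is needed.

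**Theorem 5.5 (No universally optimal design).** Let $\mathcal Y=[0,1]$ and $K\ge J$. There are a context law, $J$ policies and horizons $T_k\to\infty$ with the following property. For every sequence of exact designs, some kernel $Q$ satisfies
$$
\lim_k\frac{\mathrm{OPT}_{T_k}(Q)}{T_k}=1,\qquad\liminf_k\frac{\mathbb E_Q[N(T_k)]}{T_k}\ge J\Big(1-\frac{J-1}K\Big).
$$

Independent runs are always within a factor $J$ of optimal. For unrestricted policies and large $K$, that guarantee is therefore essentially the best possible.

### 5.3 Excess cost under low regret

In the rest of Section 5, rewards lie in $[0,1]$. Let $\mu_a(x)$ be the mean reward, $\mu_*(x)=\max_a\mu_a(x)$, and $a^*(x)$ the smallest maximizer. Put $\Delta_a=\mu_*-\mu_a$ and $F_\Delta(\varepsilon)=P_X\{x:\min_{a\ne a^*(x)}\Delta_a(x)\le\varepsilon\}$. Let $L_j=\sum_{t\le T}\Delta_{A^j_t}(X^j_t)$, so that the pseudo-regret is $\mathcal R_j=\mathbb E L_j$. With $O=\{(x,a^*(x)):x\in\mathcal X\}$, define
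$$
W=\mathbb E\int_{O^c}\max_j\Lambda_j\,d\rho,\qquad\mathcal R_{\max}=\mathbb E\int\Delta_a(x)\max_j\Lambda_j(x,a)\,d\rho\le\sum_j\mathcal R_j .
$$
The remainder in (4) is at least of order $\sqrt T$, which is too coarse when regret is small. It can be replaced by one of order $\sqrt W$.

**Theorem 5.6 (Regret-to-cost bound).** `PCAB` satisfies
$$
\mathbb E[N(T)]\le U+3\sqrt{WK\ell}+3K\ell,\qquad U\le T+W,\tag{6}
$$
and for every $\varepsilon>0$,
$$
W\le\min\{J,K-1\}\,T F_\Delta(\varepsilon)+\mathcal R_{\max}/\varepsilon.\tag{7}
$$
If the oracle action is almost surely unique and $\mathcal R_j=o(T)$, then policy $j$ settles with $\lambda_j=\mathbf 1_O$.

Wen bounds the excess cost by $2(J-1)TF_\Delta(\varepsilon)+\mathcal R_{\deg}/\varepsilon$, where the degree-weighted regret satisfies $\mathcal R_{\deg}\ge\sum_j\mathcal R_j$. Each term of (7) is at most its counterpart there. Wen's rate $T+o(T)$ corresponds to the case $\kappa(\alpha)=1$ of Theorem 5.4.

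### 5.4 Variance of policy contrasts

Let $T+d_{ij}$ be the expected cost of `PCAB` run on policies $i$ and $j$ alone. Theorem 5.6 with $J=2$ bounds $d_{ij}$.

**Theorem 5.7 (Pairwise variance).** Under `PCAB` with any number of policies,
$$
\operatorname{Var}(S_j-S_i)\le10\,d_{ij}+2\operatorname{Var}(L_j-L_i).
$$

The corresponding bound for `TCAB` sums mismatches along the tree path from $i$ to $j$. Here the other candidates have no effect on the contrast.

## 6 Worked examples

We report no simulations. The following comparisons are computed directly, and only the first uses contexts.

**Fixed policies and trees.** Let $K=2$, let $x$ be uniform on $\{0,1\}^J$, and let policy $j$ play $x_j$. All pairwise distances equal $1/2$, so every tree costs $(J+1)T/2$. The optimal rate is $\kappa=2-2^{1-J}$.

**Fixed policies and one-round couplings.** Let $K=2h$. For each of the $J=\binom{2h}h$ sets of $h$ actions, take the policy that is uniform on that set. Every round uses at least $h+1$ distinct actions, since otherwise some policy's support would be unused. Any design that shares rewards only within a round thus costs at least $(h+1)T\ge\frac12T\log_2J$. Here $\kappa=2$.

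**Staggered schedules.** Let $K=J$ divide $T$, and let policy $j$ play $t+j \bmod J$ in round $t$. Any design that shares only within a round costs at least $JT$. Under `PCAB` every policy selects the lowest $T/J$ points of each action, so $N(T)=T$.

**Random commitment.** Let $K=J$. Policy $j$ plays a uniform first action $A^j_1$ and plays $A^j_1+j\bmod J$ afterwards. Both `TCAB` and `PCAB` match the first actions, and both pay $1+J(T-1)$. The limit laws $\alpha_j$ coincide, so `PCAB.MATCH` pays $T+o(T)$.

**The remainder in Corollary 5.1.** Let $K$ divide $T$. One policy cycles through the actions and a second plays uniformly, so $\Phi(m)=T$. Let $Y$ be a centered $\mathrm{Bin}(T,1/K)$ variable. Its variance is $v\ge T/(2K)\ge1/2$, and $\mathbb EY^4\le v+3v^2\le5v^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{v/5}$. Theorem 5.2, applied to each action, yields
$$
\mathrm{OPT}_T\ge T+\tfrac K2\,\mathbb E|Y|\ge T+\sqrt{KT/40}.
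$$
The order $\sqrt{KT}$ is therefore necessary for time-varying policies.

## Appendix A. Coupling preliminaries

### A.1 Revealing the Poisson process

A *step* is one application of (3). Fix any order of the $JT$ steps in which each policy's rounds appear in increasing order. Let $\mathcal F_k$ be generated by the points selected in the first $k$ steps. The *explored region* is $\{u\le\bar G(z)\}$, where $\bar G$ is the maximum of the current levels. Let $C_k$ be the part of this region added in step $k$.

**Lemma A.1 (One step).** Almost surely every minimum in (3) is attained at a unique point, and the following hold.

1. The points of $\eta$ in the explored region are exactly those selected so far. Given $\mathcal F_k$, the restriction of $\eta$ to the unexplored region is Poisson with intensity $\nu$.
2. For bounded measurable $f(z,r)$, the variable $M_k=\int_{C_k}f\,d(\eta-\nu)$ satisfies $\mathbb E[M_k\mid\mathcal F_{k-1}]=0$ and $\mathbb E M_k^2=\mathbb E\int_{C_k}f^2\,d\nu$.
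3. For $\theta>0$, $\ \mathbb E\big[(1+\theta)^{\eta(C_k)}e^{-\theta\nu(C_k)}\mid\mathcal F_{k-1}\big]=1$.
4. Given the points selected by policy $j$ before round $t$, the triple $(\xi_{j,t},Z^j_t,R^j_t)$ has law $e^{-s}ds\;p_{j,t}(z)\rho(dz)\,Q(dr\mid z)$.

*Proof.* We prove part 1 by induction on $k$ and obtain the other parts along the way. Condition on $\mathcal F_{k-1}$. This fixes $\bar G$, together with the level $G\le\bar G$ and the rule $p$ of the moving policy.

Map each unexplored point with $p(z)>0$ to $(s,z,r)$, where $s=(u-G(z))/p(z)$. By the mapping theorem, the image is Poisson with intensity
$$
\mathbf 1\{G(z)+sp(z)>\bar G(z)\}\,ds\;p(z)\rho(dz)\,Q(dr\mid z).\tag{8}
$$
Regard $s$ as time. The total rate $\beta(s)$ is at most $1$ and tends to $1$. Hence the first arrival time $\tau$ is finite, belongs to a single point, and has a continuous law. The step ends at $\xi=\tau\wedge\sigma$, where $\sigma$ is the $\mathcal F_{k-1}$-measurable minimum over previously selected points.

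If a policy runs alone, then $\bar G=G$ and $\sigma=\infty$, and the indicator in (8) equals $1$. This gives uniqueness and part 4. A trajectory does not depend on the order of the steps, so both statements hold in every order.

The time $\xi$ is a stopping time for the process (8). By the strong Markov property, the points after $\xi$ are again Poisson with their original intensity. They and the unexplored points with $p(z)=0$ make up the points above $\max\{\bar G,G+\xi p\}$. This proves part 1.

Let $E=\int_0^\tau\beta$ and $c=\int_0^\sigma\beta$. Then $E\sim\mathrm{Exp}(1)$, $\nu(C_k)=E\wedge c$, and $\eta(C_k)=\mathbf 1\{E<c\}$ almost surely. The expectation in part 3 equals
$$
\int_0^c(1+\theta)e^{-(1+\theta)y}\,dy+e^{-(1+\theta)c}=1 .
$$

Finally, $M_k$ is the compensated Poisson integral of $f$ for the process (8), stopped at $\xi$. Its predictable variation at $\xi$ is $\int_{C_k}f^2d\nu\le E\sup f^2$, which is integrable. Optional stopping gives part 2. ∎

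Write $\Omega_j=\{u\le G_j(z)\}$, $\Omega=\bigcup_j\Omega_j$ and $\Gamma_j=\sum_{t\le T}\xi_{j,t}$. Then
$$
\eta(\Omega_j)=T,\qquad \nu(\Omega_j)=\Gamma_j=\sum_aG_j(x,a)\ \text{ for all }x,\qquad\eta(\Omega)=N(T),\qquad\nu(\Omega)=\Phi(G).
$$
Summing part 2 over the steps with $f=1$ gives
$$
\mathbb E[N(T)]=\mathbb E\,\nu(\Omega)=\mathbb E\,\Phi(G).\tag{9}
$$

### A.2 Maximal inequalities

**Lemma A.2.** Let $V_j(e),Y_j(e)\ge0$ be jointly measurable, integrable random variables, indexed by $j$ and by a point $e$ of a measure space with finite total mass $b$. Let $\langle\cdot\rangle$ denote expectation followed by integration over $e$. Consider the condition
$$
\mathbb E\big[\exp(\theta V_j(e))\,(1-\theta)^{Y_j(e)}\big]\le1\quad\text{for all }j,e.\tag{10}
$$

1. If (10) holds for all $\theta\in(0,1)$ and $y=\langle\max_jY_j\rangle<\infty$, then $\langle\max_jV_j\rangle\le y+\sqrt{2yb\ell}+b\ell$.
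2. If (10) holds for all $\theta<0$ and $y=\langle\min_jY_j\rangle<\infty$, then $\langle\min_jV_j\rangle\ge y-\sqrt{2yb\ell}$.
3. If $q_{j,t}\in[0,1]$ is a function of $e$ and $H^j_{t-1}$, then $V_j=\sum_t\xi_{j,t}q_{j,t}$ and $Y_j=\sum_tq_{j,t}$ satisfy (10) for all $\theta<1$.

*Proof.* Sum (10) over $j$ and apply Jensen's inequality. This gives
$$
\mathbb E\max_j\{\theta V_j+Y_j\log(1-\theta)\}\le\ell.\tag{11}
$$
For part 1, evaluate the braces at an index that maximizes $V_j$, and use $-\log(1-\theta)\le\theta+\theta^2/(2-2\theta)$. With $s=\theta/(1-\theta)$ we obtain $\langle\max_jV_j\rangle\le y+sy/2+b\ell/s+b\ell$. Optimize over $s>0$.

For part 2, take $\theta=-s$ in (11), evaluate at an index that minimizes $V_j$, and use $\log(1+s)\ge s-s^2/2$. We obtain $\langle\min_jV_j\rangle\ge y-sy/2-b\ell/s$. Optimize again.

For part 3, Lemma A.1(4) shows that the conditional mean of $\exp(\theta\xi_{j,t}q_{j,t})$ is $(1-\theta q_{j,t})^{-1}$. By Bernoulli's inequality this is at most $(1-\theta)^{-q_{j,t}}$. Iterate over $t$. ∎

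Each $\Gamma_j$ fluctuates at scale $\sqrt T$. The next lemma shows that these fluctuations are shared when the excess cost is small.

**Lemma A.3.** With $d=\mathbb E[N(T)]-T$, we have $\mathbb E\max_j\Gamma_j\le T+\sqrt{2d\ell}$.

*Proof.* Fix $j$ and order the steps so that policy $j$ finishes first. The later steps explore $\Omega\setminus\Omega_j$. This region contains $N(T)-T$ points and has measure $\nu(\Omega)-\Gamma_j$. Multiplying Lemma A.1(3) over those steps shows that
$$
V_j=\nu(\Omega)-\Gamma_j,\qquad Y_j=N(T)-T
$$
satisfy (10) for all $\theta<0$. These variables are functions of $\eta$, so we may use a different order for each $j$. Lemma A.2(2) with $b=1$, together with (9), gives $T+d-\mathbb E\max_j\Gamma_j\ge d-\sqrt{2d\ell}$. ∎

We will also use the following elementary fact for $a,b,d\ge0$:
$$
d\le a+b\sqrt d\quad\Longrightarrow\quad\sqrt d\le\sqrt a+b.\tag{12}
$$

## Appendix B. Proof of the implementation proposition

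*Proof of Proposition 4.1.* Within one step of Algorithm 1, the proposals $(s,z)$ form a Poisson process with intensity $ds\,p(z)\rho(dz)$. Keeping those with $u>\bar G(z)$ and attaching independent rewards gives the process (8). The algorithm stops at the first kept proposal or at $\sigma$, whichever is earlier. It needs a new reward only in the first case. Its transition law is therefore the one found in Lemma A.1, and induction over the steps gives equality of the joint laws.

The contexts drawn in the step correspond to the arrivals of a unit-rate clock up to the stopping time $\xi_{j,t}$. Their expected number is $\mathbb E\,\xi_{j,t}=1$. ∎

## Appendix C. Proofs of exactness and query cost

*Proof of Theorem 5.1.* For `PCAB`, Lemma A.1(4) gives the standalone transition in every round and under every $Q$.

For `PCAB.MATCH`, condition on all pilots and on $x_1,\dots,x_n$. The index $k_j$ is uniform, so it is independent of these data. The selected pilot of policy $j$ thus has the standalone law of $H^j_n$. Given all the data and $\mathbf k$, apply the first paragraph to the policies started from their selected histories. The continuation has the correct conditional law. ∎

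*Proof of Theorem 5.2.* Split $\mathcal Y$ into two nonempty Borel sets. Let $D$ be either of them, and choose $y_0\in\mathcal Y\setminus D$. Put $C=B\times D$. Let $N[C]$ count the queries with $(z,r)\in C$, and let $n_j[C]$ count the entries of trajectory $j$ in $C$. It suffices to show that $N[C]\ge n_j[C]$ almost surely, since we can then add over the two choices of $D$.

For $\varepsilon\in(0,1)$, define a kernel $Q^\varepsilon$ as follows. Draw $r\sim Q(\cdot\mid z)$. If $(z,r)\in C$, keep $r$ with probability $\varepsilon$ and otherwise replace it by $y_0$.

Run the design under $Q$ and under $Q^\varepsilon$ with the same $\omega$ and the same underlying draws, using independent coins for the replacements. Given the entire $Q$-run, no replacement occurs with probability $\varepsilon^{N[C]}$. In that case the two runs coincide. Hence, for $1\le k\le T$,
$$
\mathbb P_{Q^\varepsilon}\{n_j[C]\ge k\}\ge\varepsilon^{k-1}\,\mathbb P_Q\{N[C]<k\le n_j[C]\}.
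$$
By exactness, the left side is a standalone probability under $Q^\varepsilon$. Each standalone round lands in $C$ with conditional probability at most $\varepsilon$. A union bound over sets of $k$ rounds bounds the left side by $\binom Tk\varepsilon^k$. Dividing by $\varepsilon^{k-1}$ and letting $\varepsilon\downarrow0$ gives $\mathbb P_Q\{N[C]<k\le n_j[C]\}=0$ for every $k$.

For the last assertion, partition $\mathcal Z$ into measurable sets $B_j$ on which $m_j=\max_im_i$. Then
$$
\mathbb E[N(T)]\ge\sum_j\mathbb E\,n_j[B_j]=\sum_j\int_{B_j}m_j\,d\rho=\Phi(m).\qquad∎
$$

*Proof of Theorem 5.3.* The identity in (4) is (9). The inequality follows from parts 1 and 3 of Lemma A.2 on $(\mathcal Z,\rho)$, with $q_{j,t}=p_{j,t}(z)$ and $b=K$.

The first bound in (5) holds because $\Lambda_j\le T$ and $\int\Lambda_j\,d\rho=T$. For the second, use $\max_j\Lambda_j\le\max_jm_j+\sum_j(\Lambda_j-m_j)_+$ and $\int(\Lambda_j-m_j)\,d\rho=0$. For the third, note that $\Phi(\Lambda)\le\sum_t\Phi((p_{j,t})_j)$. Telescoping along the paths of any tree rooted at $0$ gives
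$$
\max_jp_{j,t}\le p_{0,t}+\sum_{j\ne0}\big(p_{j,t}-p_{\mathrm{parent}(j),t}\big)_+ .
$$
The right side integrates to one plus the sum of the edge distances. ∎

*Proof of Corollary 5.1.* For nonadaptive policies $\Lambda_j=m_j$, so the first display follows from Theorems 5.2 and 5.3.

For fixed policies $G_j=\Gamma_jp_j$, and (9) gives $\mathbb E[N(T)]\le\kappa\,\mathbb E\max_j\Gamma_j$. Lemma A.2 with $q_{j,t}=1$ and $b=1$ gives the first term of the minimum. Lemma A.3 gives $d\le(\kappa-1)T+\kappa\sqrt{2\ell}\sqrt d$. Bounding $\sqrt d$ on the right by (12) gives the second term. ∎

*Proof of Theorem 5.4.* Let $\mathsf W$ be the 1-Wasserstein distance between laws on $\mathcal D$. We use two standard facts. First, couplings that share a marginal can be glued (Villani, 2009, Chapter 1). Gluing a coupling of $(\alpha_j)_j$ to couplings of each pair $(\alpha_j,\alpha'_j)$ and applying (2) gives
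$$
|\kappa(\alpha)-\kappa(\alpha')|\le\sum_j\mathsf W(\alpha_j,\alpha'_j).\tag{13}
$$
Second, on a bounded Polish space, the empirical law of an i.i.d. sample converges to the true law in $\mathsf W$, almost surely and hence in mean (Dudley, 2002, Chapter 11).

Put $\epsilon_t=\sum_j\mathbb E\|\Lambda_{j,t}/t-\lambda_j\|$, computed in standalone runs. Since $\mathcal D$ is bounded, $\epsilon_t\to0$.

*Lower bound.* Fix an exact design and a finite measurable partition $\mathcal P$ of $\mathcal Z$. Let $\Pi$ average a function over each cell of positive $\rho$-measure. It is a contraction of $L^1(\rho)$. On each such cell $B$, put $\hat f_j=n_j[B]/(T\rho(B))$. By Theorem 5.2,
$$
N(T)\ge\sum_{B\in\mathcal P}\max_jn_j[B]\ge T\,\Phi(\hat f)\quad\text{almost surely}.
$$
In the filtration of trajectory $j$ alone, $n_j[B]-\int_B\Lambda_j\,d\rho$ is a sum of martingale differences, with variance at most $\int_Bm_j\,d\rho$. Cauchy–Schwarz gives
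$$
\mathbb E\|\hat f_j-\Pi\Lambda_j/T\|\le\frac1T\sum_B\Big(\int_Bm_j\,d\rho\Big)^{1/2}\le\sqrt{|\mathcal P|/T}.
$$
Each $\Lambda_j$ has its standalone law, so
$$
\sum_j\mathbb E\|\Pi\Lambda_j/T-\Lambda_j/T\|\le2\epsilon_T+\sum_j\mathbb E\|\Pi\lambda_j-\lambda_j\|.
$$
The design also couples the standalone laws of the variables $\Lambda_j/T$. By (13), $\mathbb E\,\Phi(\Lambda/T)\ge\kappa(\alpha)-\epsilon_T$. Combining these bounds with (2) and taking the infimum over designs,
$$
\frac{\mathrm{OPT}_T(Q)}T\ge\kappa(\alpha)-3\epsilon_T-J\sqrt{|\mathcal P|/T}-\sum_j\mathbb E\|\Pi\lambda_j-\lambda_j\|.
$$
Let $T\to\infty$. Then refine $\mathcal P$ along a sequence that generates the $\sigma$-field of $\mathcal Z$. The last sum tends to zero by martingale convergence in $L^1(\rho)$ and bounded convergence. Thus $\liminf_T\mathrm{OPT}_T(Q)/T\ge\kappa(\alpha)$.

*Upper bound.* Consider `PCAB.MATCH`. Apply (4) to the last $T-n$ rounds, conditionally on everything that precedes them. The occupation densities of those rounds are at most $\Lambda_j$, and their envelope has integral at most $JT$. Therefore
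$$
\mathbb E[N(T)]\le Jn^2+\mathbb E\,\Phi(\Lambda)+\sqrt{2JTK\ell}+K\ell.\tag{14}
$$
Let $c(\mathbf k)=\Phi((f_j^{k_j})_j)$. By exactness, each pair $(\Lambda_{j,n},\Lambda_{j,T})$ has its standalone law. Then (2) gives
$$
\mathbb E\,\Phi(\Lambda)/T\le\mathbb E\,c(\mathbf k)+\epsilon_n+\epsilon_T.\tag{15}
$$
Let $\hat\alpha_j$ be the empirical law of $f_j^1,\dots,f_j^n$. The least mean of $c$ over distributions with uniform marginals is $\kappa(\hat\alpha)$. The optimality of $\hat\gamma$ for $\hat c$ thus implies
$$
\mathbb E\,c(\mathbf k)\le\mathbb E\,\kappa(\hat\alpha)+2\,\mathbb E\max_{[n]^J}|\hat c-c|.\tag{16}
$$
Given the pilots, each value of $\hat c$ is an average of $n$ independent variables in $[0,J]$, and its mean is the corresponding value of $c$. Hoeffding's lemma gives $\mathbb E\max|\hat c-c|\le J\sqrt{\log(2n^J)/(2n)}$, which tends to zero.

For the analysis only, extend each pilot to an infinite standalone run with limit $\lambda_j^k$. For each $j$, these limits are i.i.d. with law $\alpha_j$. Hence
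$$
\sum_j\mathbb E\,\mathsf W(\hat\alpha_j,\alpha_j)\le\epsilon_n+\sum_j\mathbb E\,\mathsf W\Big(\frac1n\sum_k\delta_{\lambda_j^k},\alpha_j\Big)\longrightarrow0.
$$
By (13), $\mathbb E\,\kappa(\hat\alpha)\to\kappa(\alpha)$. Since $n^2=o(T)$, (14)–(16) give $\limsup_T\mathbb E[N(T)]/T\le\kappa(\alpha)$. The design is exact and $\kappa(\alpha)\ge1$, so the first two claims follow.

If the limits are deterministic, (2) gives $|U/T-\Phi(\lambda)|\le\epsilon_T$ under `PCAB`. The last claim then follows from (4). ∎

*Proof of Theorem 5.5.* *Construction.* Let $T_0=0$. For $k\ge1$, let $T_k=2^{2^k}$, $t_k=T_{k-1}+1$ and $M_k=T_k^3$. A context consists of independent uniform coordinates $v_k\in[M_k]$ for $k\ge1$ and $w_i\in\mathcal A$ for $i\ge1$. Identify $[0,1]$ with $\prod_k[M_k]$ by a Borel isomorphism.

In round $t_k$, policy $j$ plays action $j$ and reads the $k$-th coordinate $I_j$ of its reward. In rounds $t_k<t\le T_k$, it plays the coordinate $w_{I_j}$ of the current context. For a family $\varphi=(\varphi_{a,k})$ of permutations of the sets $[M_k]$, let $Q^\varphi$ return the deterministic reward $(\varphi_{a,k}(v_k))_{k\ge1}$ at $(x,a)$.

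*A design tuned to $\varphi$.* At horizon $T_k$, run the policies independently before round $t_k$. In round $t_k$, draw a uniform $I\in[M_k]$. Give policy $j$ a context from $P_X$ conditioned on $v_k=\varphi_{j,k}^{-1}(I)$, and query its reward. This context has law $P_X$ and is independent of the policy's past. In each later round, give all policies one fresh common context and make one query per distinct action.

This design is exact for every kernel. Under $Q^\varphi$ all $I_j$ equal $I$, so it costs at most $Jt_k+T_k$. Theorem 5.2 gives $\mathrm{OPT}_T\ge T$. Hence $\mathrm{OPT}_{T_k}(Q^\varphi)/T_k\to1$ for every $\varphi$.

*An arbitrary sequence of designs.* Draw the permutations independently and uniformly. Let $\mathcal C_k$ be the event that the horizon-$T_k$ design makes at most $JT_k$ queries and outputs $I_i=I_j$ for some $i\ne j$.

Condition on $\omega$ and on the permutations with second index other than $k$. Each query reveals one value of one permutation $\varphi_{a,k}$. By exactness, $I_j$ almost surely equals $\varphi_{j,k}(v_k)$ at the output context $X^j_{t_k}$. Truncate the design after $JT_k$ queries. If it has stopped, regard these $J$ values as further queries. In total at most $q=JT_k+J$ values are revealed.

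Each new value is uniform on at least $M_k-q$ elements. It therefore repeats an earlier value with probability at most $q/(M_k-q)$. The event $\mathcal C_k$ requires such a repetition, so for large $k$,
$$
\mathbb E_\varphi\,\mathbb P_{Q^\varphi}(\mathcal C_k)\le\frac{q^2}{M_k-q}=O(J^2/T_k).
$$
These bounds are summable. We may therefore fix $\varphi$ with $\mathbb P_{Q^\varphi}(\mathcal C_k)\to0$.

Write $T=T_k$. Let $\mathcal G_k$ be the event that, for every trajectory and all distinct $i,i'\in[M_k]$, at most $T/K+T^{2/3}$ of its contexts have $w_i=w_{i'}$. The contexts of each trajectory are i.i.d. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal G_k^c)\le JM_k^2\exp(-2T^{1/3})\to0$.

On $\mathcal G_k\setminus\mathcal C_k$, either $N(T)>JT$ or the indices $I_j$ are distinct. In the second case, consider the disjoint sets
$$
B_j=\{(x,a):a=w_{I_j},\ a\ne w_{I_i}\text{ for all }i\ne j\}.
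$$
They belong to a fixed finite family, so Theorem 5.2 applies to them almost surely. It gives
$$
N(T)\ge\sum_jn_j[B_j]\ge J\Big(T-t_k-(J-1)\big(T/K+T^{2/3}\big)\Big).
$$
This lower bound on $N(T)$ holds in the first case as well. Since $t_k=o(T_k)$ and $\mathbb P(\mathcal G_k\setminus\mathcal C_k)\to1$, the theorem follows. ∎

## Appendix D. Proof of regret-based efficiency

*Proof of Theorem 5.6.* Let $d=\mathbb E[N(T)]-T$, and define
$$
g_j(x)=\sum_{a\ne a^*(x)}G_j(x,a),\qquad h_j(x)=\sum_{a\ne a^*(x)}\Lambda_j(x,a),\qquad w=\mathbb E\int\min_jh_j\,dP_X .
$$
Then $0\le w\le W$. On $O$ we have $\Lambda_j=T-h_j$ and $G_j=\Gamma_j-g_j$. Hence $U=T-w+W\le T+W$. By (9),
$$
\mathbb E[N(T)]\le\mathbb E\max_j\Gamma_j-\mathbb E\int\min_jg_j\,dP_X+\mathbb E\int_{O^c}\max_jG_j\,d\rho .
$$
Apply Lemma A.3 to the first term. Apply Lemma A.2(2) to the second, with $q_{j,t}=1-p_{j,t}(x,a^*(x))$ and $b=1$. Apply Lemma A.2(1) to the third, with $b=K-1$. The result is
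$$
d\le U-T+\sqrt{2d\ell}+\sqrt{2w\ell}+\sqrt{2W(K-1)\ell}+(K-1)\ell .
$$
Since $w\le W$, $1+\sqrt{K-1}\le\sqrt{2K}$ and $K\ge2$,
$$
d\le U-T+2\sqrt{WK\ell}+K\ell+\sqrt{K\ell}\sqrt d.\tag{17}
$$
Using $U-T\le W$, the right side is at most $(\sqrt W+\sqrt{K\ell})^2+\sqrt{K\ell}\sqrt d$. By (12), $\sqrt d\le\sqrt W+2\sqrt{K\ell}$. Substituting this into (17) proves (6).

For (7), split the contexts according to whether the smallest gap is at most $\varepsilon$. Where it is, use $\sum_{a\ne a^*(x)}\max_j\Lambda_j(x,a)\le\min\{J,K-1\}T$. Elsewhere, every $a\ne a^*(x)$ satisfies $1\le\Delta_a(x)/\varepsilon$.

The same split for a single policy gives
$$
\mathbb E\|\Lambda_j/T-\mathbf 1_O\|=\frac2T\,\mathbb E\int_{O^c}\Lambda_j\,d\rho\le2F_\Delta(\varepsilon)+\frac{2\mathcal R_j}{\varepsilon T}.
$$
Let $T\to\infty$ and then $\varepsilon\downarrow0$. Uniqueness of the oracle action gives $F_\Delta(\varepsilon)\to0$, so the policy settles. ∎

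## Appendix E. Proof of the variance result

*Proof of Theorem 5.7.* Let $\bar\mu=\int\mu_*\,dP_X$ and $f(x,a,r)=r+\Delta_a(x)-\bar\mu$. Under $Q(\cdot\mid x,a)$, the function $f$ has mean $\mu_*(x)-\bar\mu$ and second moment at most $1+1/4$. Because $\sum_aG_j(x,a)=\Gamma_j$ for every $x$,
$$
\int_{\Omega_j}f\,d\nu=\Gamma_j\int(\mu_*-\bar\mu)\,dP_X=0,\qquad\int_{\Omega_j}f\,d\eta=S_j+L_j-T\bar\mu .
$$
Subtracting the same identities for policy $i$ gives
$$
(S_j-S_i)+(L_j-L_i)=\int_{\Omega_j\setminus\Omega_i}f\,d(\eta-\nu)-\int_{\Omega_i\setminus\Omega_j}f\,d(\eta-\nu).\tag{18}
$$
Run policy $i$ to completion and then policy $j$. The steps of policy $j$ explore $\Omega_j\setminus\Omega_i$. By Lemma A.1(2), the first integral in (18) is a sum of martingale differences, and its second moment is at most
$$
\tfrac54\,\mathbb E\,\nu(\Omega_j\setminus\Omega_i)=\tfrac54\,\mathbb E\,\eta(\Omega_j\setminus\Omega_i)=\tfrac54\,d_{ij}.
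$$
The reverse order gives the same bound for the second integral. The left side of (18) therefore has second moment at most $5d_{ij}$. The inequality $\operatorname{Var}(V-V')\le2\operatorname{Var}V+2\operatorname{Var}V'$, applied with $V$ equal to that left side and $V'=L_j-L_i$, completes the proof. ∎
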